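# Momentum accelerates intensity-based phase retrieval under the Regularity Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under the Regularity Condition (RC) with condition number $\kappa$, gradient descent solves phase retrieval locally in $O(\kappa\log(1/\epsilon))$ iterations. Momentum methods are known to converge under RC, but for general functions RC permits no acceleration. We show that the intensity loss is an exception. For arbitrary real or complex sampling vectors satisfying RC, the Heavy-ball method and Nesterov's method, started in the inner half of the basin and run with a predetermined momentum schedule, need**

$$O\big(\min\{\kappa^{3/4}\epsilon^{-1/2},\kappa^{5/6}\}+\sqrt\kappa\log(1/\epsilon)\big)$$

**iterations. For large $\kappa$ and small $\epsilon$, we also construct real, high-dimensional phase retrieval instances that are hard for all deterministic first-order methods. They force $\Omega(\kappa^{3/4}+\sqrt\kappa\log(1/\epsilon))$ queries for the intensity loss and $\Omega(\kappa\log(1/\epsilon))$ queries for the amplitude loss. In this oracle model, momentum is therefore optimal for the intensity loss at each small fixed accuracy, while the amplitude loss cannot be accelerated.**

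## I. Introduction

Phase retrieval asks for a signal $x\ne0$ in $\mathbb R^n$ or $\mathbb C^n$, given the magnitudes

$$g_i=|a_i^*x|,\qquad i=1,\dots,m.$$

Two standard approaches minimize the intensity loss [1],

$$\ell(z)=\frac1{4m}\sum_{i=1}^m\big(|a_i^*z|^2-g_i^2\big)^2,\tag{1}$$

or the amplitude loss [2],

$$\ell(z)=\frac1{2m}\sum_{i=1}^m\big(|a_i^*z|-g_i\big)^2.\tag{2}$$

Gradients are taken with respect to $\langle u,v\rangle=\operatorname{Re}u^*v$. The multiple of $x$ by a unit scalar that is closest to $z$ is $\pi(z)=x\,(x^*z)/|x^*z|$, and we write $d(z)=\|z-\pi(z)\|$. The usual local analysis rests on the following condition.

*Definition 1:* A loss $\ell$ satisfies $\mathrm{RC}(\mu,\lambda)$, with $\mu,\lambda>0$, if

$$\langle\nabla\ell(z),z-\pi(z)\rangle\ge\frac\mu2\|\nabla\ell(z)\|^2+\frac\lambda2d(z)^2$$

whenever $d(z)\le\|x\|/10$. Its condition number is $\kappa=1/(\mu\lambda)\ge1$.

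Under RC, a gradient step of size $\mu$ multiplies $d(z)^2$ by at most $1-1/\kappa$. Adding momentum gives

$$\begin{aligned}y_k&=z_k+\sigma\beta_k(z_k-z_{k-1}),\\ z_{k+1}&=z_k+\beta_k(z_k-z_{k-1})-\alpha\nabla\ell(y_k),\end{aligned}\tag{3}$$

where $\sigma=0$ is the Heavy-ball method [3] and $\sigma=1$ is Nesterov's method [4]. Xiong, Chi, Hu and Zhang [5], [6] used the control framework of [7] to find constant parameters for which (3) converges linearly under RC. They did not show that it improves on gradient descent.

For general functions, no such improvement is possible. RC is a sector bound on the gradient, and gradient descent is optimal under conditions of this kind [8], [9]. Existing positive results need further assumptions. Maunu and Molina-Fructuoso [10] study acceleration for Gaussian sampling vectors by a leave-one-out analysis. Other work assumes quasar-convexity or a related inequality involving function values [11]–[13]. Stationary-point guarantees based on higher-order smoothness [14], applied directly, give a bound of order $\kappa^{5/3}$ at fixed accuracy, which is worse than gradient descent.

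This paper studies whether acceleration is possible when the function satisfying RC is an actual phase retrieval loss. The answer depends on the loss. For (1), we find that RC implies an additional inequality, which bounds the loss itself. Both methods (3) then accelerate, with no statistical model, line search or function evaluations (Theorem 1). For real signals, no deterministic first-order method improves the exponent $3/4$ obtained at fixed accuracy (Theorem 2), and for (2) none improves on gradient descent (Theorem 3).

## II. Convergence analysis

The momentum schedule is divided into stages $j=0,1,\dots$. In stage $j$, set

$$D=2^{-j},\qquad \gamma=\max\Big\{\frac D{\sqrt\kappa},\ \min\Big\{1,\frac1{\kappa D^2}\Big\}\Big\}\in\Big[\frac1\kappa,1\Big].\tag{4}$$

Starting from the last iterate of the preceding stage, reset $k$ to zero and run $\lceil K\sqrt{\kappa/\gamma}\,\rceil$ steps of (3) with

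$$\alpha=\delta\mu,\qquad \beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=\min\{1+\delta\gamma k,\sqrt{\gamma\kappa}\},\quad t_{-1}=1.\tag{5}$$

Here $\delta$ and $K$ are absolute constants, so the momentum schedule depends only on $\kappa$. Each stage begins with $\beta_0=0$.

*Theorem 1:* There are absolute constants $\delta,K,C>0$ with the following property. Let the real or complex intensity loss (1) satisfy $\mathrm{RC}(\mu,\lambda)$, and let $d(z_0)\le\|x\|/20$. Run either method (3) with the schedule (4)–(5). For every $\epsilon\in(0,1/2]$, all iterates after the first

$$C\Big(\min\{\kappa^{3/4}\epsilon^{-1/2},\kappa^{5/6}\}+\sqrt\kappa\log\frac1\epsilon\Big)$$

satisfy $d(z)\le\epsilon\|x\|$.

Below, $C$, $O(\cdot)$ and $\lesssim$ involve only absolute constants. These do not depend on the small parameters $\delta,\vartheta,\tau$ until those parameters have been fixed.

Dividing $x$ and $z$ by $\|x\|$ and multiplying each $a_i$ by $\|x\|^{1/2}$ preserves both RC and the iteration. We therefore assume $\|x\|=1$ in this section. Put

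$$f=\alpha\ell,\qquad q(z)=\langle\nabla f(z),z-\pi(z)\rangle,\qquad\omega=\delta/\kappa .$$

Then RC reads

$$q(z)\ge\frac{\|\nabla f(z)\|^2}{2\delta}+\frac\omega2d(z)^2\qquad\text{for }d(z)\le0.1.\tag{6}$$

### A. An additional inequality for the intensity loss

*Lemma 1:* (a) On the ball $\|z\|\le2$, the first three derivatives of $f$ are $O(\delta)$, and

$$\|\nabla f\|\lesssim\sqrt{\delta f},\qquad\nabla^2f\succeq-C\sqrt{\delta f}\,I .$$

(b) If $d(z)\le0.09$, then

$$f(z)^2\lesssim\delta\,q(z),\qquad f(z)\le q(z)+C\delta\,d(z)^4.\tag{7}$$

*Proof:* Write $\mathsf S$ for $\frac\alpha m\sum_i$, and let $A=a_i^*z$ and $R=|A|^2-g_i^2$. Then $f=\frac14\mathsf S R^2$. For directions $v,w$, with $V=a_i^*v$ and $W=a_i^*w$,

$$\begin{aligned}\langle\nabla f,v\rangle&=\mathsf S\,R\operatorname{Re}(\bar AV),\\ \nabla^2f[v,w]&=\mathsf S\big[2\operatorname{Re}(\bar AV)\operatorname{Re}(\bar AW)+R\operatorname{Re}(\bar VW)\big].\end{aligned}\tag{8}$$

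For a unit vector $v$, the cubic $t\mapsto\langle\nabla f(x+tv),v\rangle$ is $O(\delta)$ on $|t|\le0.1$ by (6). Its leading coefficient $\mathsf S|V|^4$ is therefore $O(\delta)$. Hölder's inequality now gives (a). For the lower bound on the Hessian, discard the first, nonnegative term of $\nabla^2f[v,v]$.

For (b), let $e=z-\pi(z)$ and $U=a_i^*\pi(z)$. Substituting $V=A-U$ and $W=A+U$ in (8) gives the key identity

$$\nabla^2f(z)[e,z+\pi(z)]-2\langle\nabla f(z),z\rangle=4f(z)+2\,\mathsf S\big(\operatorname{Im}\bar AU\big)^2.\tag{9}$$

We bound its left side. On the ball of radius $0.01$ around $z$, the function $q$ is nonnegative and $\pi$ has bounded first and second derivatives. Hence the gradient and Hessian of $q$ have norm at most $C_1\delta$ there. Evaluating $q\ge0$ at $z-\nabla q(z)/(100C_1\delta)$ shows that $\|\nabla q(z)\|^2\lesssim\delta q(z)$.

Now $\nabla q=\nabla^2f\,e+(I-\pi')^T\nabla f$, and $\|\nabla f\|^2\le2\delta q$. Thus $\|\nabla^2f\,e\|\lesssim\sqrt{\delta q}$, and (9) proves the first inequality in (7).

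Finally, $2\operatorname{Re}(\bar A(A-U))=R+|A-U|^2$, so

$$q=2f+\tfrac12\mathsf S\,R|A-U|^2\ge f-\tfrac14\mathsf S|A-U|^4.$$

This proves the second inequality. ∎

The two inequalities in (7) correspond to the two terms of the maximum in (4). Together they give

$$\gamma f(z)\lesssim q(z)+\omega D^2\qquad\text{whenever }d(z)\le0.09D.\tag{10}$$

*Remark 1:* Inequality (10) holds for every $D\in(0,1]$. Taking $D=d(z)/0.09$ gives $f\lesssim\kappa^{2/3}q$. In the real case, this is local quasar-convexity [11] with parameter of order $\kappa^{-2/3}$. Smoothness and RC alone give only $f\lesssim\kappa q$.

### B. A Lyapunov function for both methods

The next proof uses Nesterov's auxiliary sequence [4]. For the Heavy-ball method it also uses a trapezoidal estimate, as in [15]. Using the nearest minimizer as a moving target follows [13].

*Lemma 2:* For suitable absolute $\delta$ and $K$, a stage that starts with $d(z_0)\le D/20$ keeps $d(z_k)\le0.09D$ and ends with $d(z_k)\le D/40$.

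*Proof:* Let $v_k=z_k-z_{k-1}$. Since $\beta_0=0$, we may set $v_0=0$. Define

$$\begin{aligned}u_k&=z_k+(t_{k-1}-1)v_k,\qquad x_k=\pi(y_k),\\ P_k&=f(z_k)-\tfrac{1-\sigma}2\langle\nabla f(z_k),v_k\rangle,\\ V_k&=\tfrac12\|u_k-x_k\|^2+t_{k-1}^2\big(2P_k+\tfrac12\|v_k\|^2\big).\end{aligned}$$

For small $\delta$, we have $V_0\le(1+C\delta)D^2/800\le D^2/700$. Assume inductively that $V_k\le D^2/700$. Abbreviate

$$s=t_{k-1},\quad t=t_k,\quad v=v_k,\quad p=\beta_kv,\quad h=\nabla f(y_k),\quad Q=q(y_k)+\|v\|^2.$$

Then $1\le s\le t\le s+1$, $v_{k+1}=p-h$ and $u_{k+1}=u_k-th$.

*Step 1: Size of the state.* By Lemma 1(a), $2P_k+\frac12\|v\|^2\ge f(z_k)+0.4\|v\|^2$ for small $\delta$. Both $z_k$ and $y_k$ lie within $s\|v\|$ of $u_k$. Cauchy–Schwarz gives

$$d(z_k),\ d(y_k)\le\|u_k-x_k\|+s\|v\|\le\sqrt{4.5V_k}\le0.09D.\tag{11}$$

Also $\|v\|\le0.06/s$ and $f(z_k)\lesssim t^{-2}$. Since $\sqrt f$ is $C\sqrt\delta$-Lipschitz, $f\lesssim t^{-2}$ on the segment $[z_k,y_k]$, and $\|h\|\lesssim\sqrt\delta/t$. In particular, $z_{k+1}$ and $y_{k+1}$ lie within $0.2$ of $y_k$. Thus $x_{k+1}$ is defined, and Lemma 1(a) applies at the next iterate as well.

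From (6) and Lemma 1(a), we also obtain

$$\begin{gathered}\|h\|(\|v\|+\|h\|)\lesssim\sqrt\delta\,Q,\qquad |P_k|\lesssim f(y_k)+\|v\|^2,\\ V_k\lesssim d(y_k)^2+t^2\big(f(y_k)+\|v\|^2\big).\end{gathered}\tag{12}$$

*Step 2: Change of the potential.* We claim that

$$2(P_{k+1}-P_k)\le2\langle h,p\rangle-\|h\|^2+C\sqrt\delta\,Q/t.\tag{13}$$

For $\sigma=1$, smoothness gives $f(z_{k+1})\le f(y_k)-\frac12\|h\|^2$. On $[z_k,y_k]$, the Hessian is at least $-C\sqrt\delta\,I/t$, so

$$f(y_k)\le f(z_k)+\langle h,p\rangle+C\sqrt\delta\,\|v\|^2/t.$$

These two inequalities give (13).

For $\sigma=0$, the trapezoidal rule gives

$$f(z_{k+1})-f(z_k)=\tfrac12\langle h+\nabla f(z_{k+1}),v_{k+1}\rangle+O(\delta\|v_{k+1}\|^3).$$

Consequently,

$$2(P_{k+1}-P_k)=2\langle h,p\rangle-\|h\|^2+(1-\beta_k)\langle h,v\rangle+O(\delta\|v_{k+1}\|^3).$$

Now (13) follows from (12), $1-\beta_k\le2/t$ and $\|v_{k+1}\|\lesssim1/t$.

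*Step 3: Change of the target.* The function

$$\phi(w)=\tfrac12\|w-x_{k+1}\|^2-\tfrac12\|w-x_k\|^2$$

is affine, and $\phi(y_k)\ge0\ge\phi(y_{k+1})$. It is therefore nonpositive on the continuation of the segment from $y_k$ through $y_{k+1}$. For $\sigma=0$, this continuation contains $u_{k+1}$. For $\sigma=1$,

$$u_{k+1}=y_{k+1}+(t_{k+1}-1)(y_{k+1}-y_k+h),$$

so $\phi(u_{k+1})\le t\|h\|\,\|x_{k+1}-x_k\|$. The formula for $\pi$ gives $\|x_{k+1}-x_k\|\lesssim\|y_{k+1}-y_k\|\lesssim\|v\|+\|h\|$. In both cases,

$$\phi(u_{k+1})\le C\sqrt\delta\,tQ.\tag{14}$$

*Step 4: Contraction.* Since $u_k=y_k+(t-\sigma)p$ and $tp=(s-1)v$,

$$\begin{aligned}\tfrac12\|u_{k+1}-x_k\|^2-\tfrac12\|u_k-x_k\|^2&=-tq(y_k)-t(t-\sigma)\langle h,p\rangle+\tfrac{t^2}2\|h\|^2,\\ \tfrac{t^2}2\|v_{k+1}\|^2-\tfrac{s^2}2\|v\|^2&=-(s-\tfrac12)\|v\|^2-t^2\langle h,p\rangle+\tfrac{t^2}2\|h\|^2.\end{aligned}$$

Add these identities, (14), and $t^2$ times (13). The terms $t^2\langle h,p\rangle$ and $t^2\|h\|^2$ cancel. Using (12) and $s-\frac12\ge t/4$, we get

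$$V_{k+1}-V_k\le-\big(\tfrac14-C\sqrt\delta\big)tQ+2(t^2-s^2)P_k.$$

We have $t^2-s^2\le2t\delta\gamma$, and (10) gives $\gamma(f(y_k)+\|v\|^2)\lesssim Q+\omega D^2$. Hence, for small $\delta$,

$$V_{k+1}-V_k\le-tQ/8+Ct\delta\omega D^2.$$

Since $\omega t^2\le\delta\gamma$, inequalities (6), (10) and (12) also give $\omega V_k\lesssim Q+\delta\omega D^2$. Fixing $\delta$ small enough, we conclude that

$$V_{k+1}-10^{-4}D^2\le(1-c_0\omega t_k)\big(V_k-10^{-4}D^2\big)$$

for an absolute $c_0\in(0,1]$. As $\omega t_k\le1$, this closes the induction.

For $k\ge\delta^{-1}\sqrt{\kappa/\gamma}$, we have $\omega t_k=\delta\sqrt{\gamma/\kappa}$. If $K$ is large enough, the stage therefore ends with $V_k\le D^2/7200$. By (11), $d(z_k)\le D/40$. ∎

*Proof of Theorem 1:* By Lemma 2, all iterates from stage $J=\lceil\log_2(1/\epsilon)\rceil$ onward have $d(z)\le\epsilon$. The length of a stage is at most a constant times

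$$\sqrt{\kappa/\gamma}\le\min\{\kappa^{3/4}D^{-1/2},\kappa D\}+\sqrt\kappa .$$

Sum over $D=2^{-j}$ for $j<J$. The first entry of the minimum sums to $O(\kappa^{3/4}\epsilon^{-1/2})$. Splitting the sum at $D=\kappa^{-1/6}$ shows that the minima also sum to $O(\kappa^{5/6})$. ∎

## III. Lower bounds

In this section, signals are real. A deterministic first-order method may query $(\ell(z),\nabla\ell(z))$ at arbitrary points and may return any point. It may know $z_0$, $\mu$, $\lambda$, $\|x\|$ and the measurements $g_i$. It accesses the sampling vectors only through its queries. For (2), we use the standard convention

$$\nabla\ell(z)=\frac1m\sum_i\big(a_i^Tz-g_i\operatorname{sign}(a_i^Tz)\big)a_i,\qquad\operatorname{sign}(0)=0.$$

Positive weights on the terms of either loss can be absorbed into the sampling vectors. Scaling all of these vectors changes $\mu$ and $\lambda$ but preserves $\kappa$.

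All our instances use coordinates $z=(y,\xi,\zeta)\in\mathbb R\times\mathbb R^T\times\mathbb R^{N+1}$, with

$$x=(1,\xi^*,0),\qquad z_0=(1,0,0),\qquad\xi_i^*=\xi_1^*\rho^{i-1},\qquad\|\xi^*\|\le0.01,$$

where $\xi_1^*>0$ and $\rho\in[1/2,1]$. Thus $d(z_0)\le\|x\|/20$. Put $\eta=y-1$ and $e=\xi-\xi^*$. Since both losses are even, it suffices to verify RC for $\|z-x\|<0.11$.

We use the classical resisting-oracle argument [16], [17] in the following form.

*Lemma 3:* Suppose $\ell$ depends on $\zeta$ only through $\|\zeta\|$. Let $0=k_0<\dots<k_N\le T$. Suppose that $\nabla_\xi\ell$ is supported on the first $k_{i+1}$ coordinates whenever $\xi$ is supported on the first $k_i$. For every deterministic method making $N$ queries, some rotation of the instance that fixes $z_0$ makes its output $\hat z$ satisfy

$$d(\hat z)^2\ge\sum_{j>k_N}(\xi_j^*)^2.$$

*Proof:* Choose the orthonormal axes for $\xi$ adaptively. On receiving query $i+1$, choose axes $k_i+1,\dots,k_{i+1}$ orthogonal to $z_0$, to all earlier axes and to all queries received so far. Later axes will also be orthogonal to this query, so its $\xi$-part is supported on the first $k_i$ coordinates. The value and gradient there are determined by the axes already chosen.

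Finally, choose the remaining axes orthogonal to $\hat z$ as well. The dimension $T+N+2$ permits all these choices. ∎

When $k_i=i$, $T=2N$ and $\|\xi^*\|=0.01$, Lemma 3 gives

$$d(\hat z)\ge\rho^N/200.\tag{15}$$

### A. Lower bound for the intensity loss

*Theorem 2:* There are absolute constants $\kappa_0,\epsilon_0,c>0$ such that the following holds for $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$. For every deterministic first-order method making at most

$$c\big(\kappa^{3/4}+\sqrt\kappa\log(1/\epsilon)\big)$$

queries, there is a real intensity loss, in sufficiently high dimension, that satisfies RC with condition number $\kappa$ and for which $d(z_0)\le\|x\|/20$ but $d(\hat z)>\epsilon\|x\|$.

The construction uses the scalar force $s^2(s-1)$ of Carmon et al. [17]. It applies this force to block averages along a chain, an idea due to Zhou [18]. Our task is to realize these ingredients by exact intensity measurements while maintaining RC on the whole basin.

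*Proof: Step 1: A chain of measurements.* Define $(\Delta\xi)_i=\xi_i-\rho\xi_{i-1}$, with $\xi_0=0$. Put $\psi=(\Delta\xi/2,\zeta)$ and $\psi^*=(\Delta\xi^*/2,0)$. Let $Z$ have independent entries equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Their first four moments are those of a standard Gaussian. The function

$$\ell_1=\mathbb E\big[(y+\langle Z,\psi\rangle)^2-(1+\langle Z,\psi^*\rangle)^2\big]^2$$

is an intensity loss for $x$ with finitely many measurements. Expanding gives

$$\ell_1=\big(y^2-1+\|\psi\|^2-\|\psi^*\|^2\big)^2+4\|y\psi-\psi^*\|^2+2\|\psi\psi^T-\psi^*\psi^{*T}\|_F^2.$$

Thus $\ell_1$ depends on $\zeta$ only through its norm, and $\nabla_\xi\ell_1$ is a combination of $\Delta^T\Delta\xi$ and $\Delta^T\Delta\xi^*$. The matrix $\Delta^T\Delta$ is tridiagonal, and $\Delta^T\Delta\xi^*$ is supported on the first coordinate. Lemma 3 therefore applies with $k_i=i$.

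Let $\nu^2=\eta^2+\|\psi-\psi^*\|^2$, so $\nu\le\|z-x\|<0.11$. Put $u=1+\langle Z,\psi^*\rangle$ and $h=\eta+\langle Z,\psi-\psi^*\rangle$. Then $\mathbb Eh^2=\nu^2$ and $\mathbb Eh^4\le3\nu^4$. Hölder's inequality gives $\|uh\|_{L^2}\ge(1-\sqrt3\|\psi^*\|)\nu\ge0.98\nu$. Hence

$$\begin{aligned}\langle\nabla\ell_1,z-x\rangle&=\mathbb E[8u^2h^2+12uh^3+4h^4]\\&\ge\|uh\|_{L^2}\big(8\|uh\|_{L^2}-12\sqrt3\,\nu^2\big)\ge5\nu^2.\end{aligned}\tag{16}$$

The Hessian of $\ell_1$ in $(y,\psi)$ is bounded in this region, so $\|\nabla\ell_1\|\lesssim\nu$.

For $\rho<1$, we have $\nu\ge(1-\rho)\|z-x\|/2$. Thus $\ell_1$ satisfies RC with condition number $O((1-\rho)^{-2})$. Taking $\rho=1-C/\sqrt\kappa$ in (15) proves a lower bound of order $\sqrt\kappa\log(1/\epsilon)$.

*Step 2: Measurements that create plateaus.* Now take $\rho=1$. For a small constant $\vartheta$ and a large integer $w$, set

$$r=1/w,\qquad B=\lfloor\vartheta w^2\rfloor,\qquad T=2wB,\qquad\xi_i^*=r^{3/2}.$$

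Then $\vartheta\le\|\xi^*\|^2\le2\vartheta$. Divide the coordinates of $\xi$ into $B$ consecutive segments of length $2w$. Let $v_j$ be the normalized indicator of the second half of segment $j$, and let $s_j=\langle v_j,\xi\rangle/r$. At the signal, every $s_j$ equals $1$.

Let $b$ take the two values $(1\pm\sqrt3)/2$, with probabilities chosen so that $\mathbb Eb=-1/3$. Since $b^2=b+\frac12$, its next three moments are $\frac16,0,\frac1{12}$. Therefore

$$\begin{aligned}W(s,y)&:=\mathbb E\big[(s+by)^2-(1+b)^2\big]^2\\&=s^4-\tfrac43s^3y+s^2(y^2-1)+\tfrac1{12}y^4-\tfrac12y^2+\text{const}.\end{aligned}$$

Set $\ell=\ell_1+\ell_2$, where $\ell_2=r^4\sum_jW(s_j,y)$. This is again an intensity loss for $x$.

We have $\partial_sW(0,y)=0$ for every $y$, and $\partial_yW(s,1)=-\frac23(s-1)^2(2s+1)$. For $|\eta|\le1$, it follows that

$$\begin{aligned}\partial_sW&=4s^2(s-1)+O\big(|\eta|(1+s^2)\big),\\ |\partial_yW|&\lesssim(|s-1|+|\eta|)(1+s^2).\end{aligned}\tag{17}$$

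*Step 3: Verification of RC.* Define

$$G=r^4\sum_js_j^2(s_j-1)^2,\qquad E=\nu^2+G.$$

The mean of $e$ on the second half of segment $j$ is $r^{3/2}(s_j-1)$. With $s_0=1$, telescoping over at most $2w$ coordinates gives

$$r^4(s_j-s_{j-1})^2\le2\|\Delta e\|^2,\qquad\|e\|^2\le8w^2\|\Delta e\|^2+4r^2\sum_j(s_j-1)^2.\tag{18}$$

Suppose some $s_j<1/2$, and take the first such $j$. Either $s_{j-1}\ge3/4$, so that the first inequality in (18) gives $E\gtrsim r^4$, or $s_{j-1}\in[1/2,3/4)$, so that $G\gtrsim r^4$. Thus

$$\min_js_j<\tfrac12\quad\Longrightarrow\quad E\gtrsim r^4.\tag{19}$$

If instead all $s_j\ge1/2$, the second inequality in (18) gives $\|e\|^2\lesssim w^2E$. In both cases,

$$E\gtrsim w^{-4}\|z-x\|^2.\tag{20}$$

It remains to control the coupling with $y$. Let

$$\Gamma=r^4\sum_j(|s_j-1|+|\eta|)(1+s_j^2).$$

Since $r^2\sum_j(1+s_j^2)\le1$, the terms containing $\eta$ sum to at most $r^2|\eta|$. Among the other terms, those with $|s_j|\ge1/2$ sum to at most $5r\sqrt G$ by Cauchy–Schwarz. Those with $|s_j|<1/2$, if any, sum to at most $2\vartheta r^2\lesssim\vartheta\sqrt E$ by (19). Hence $\Gamma\lesssim(r+\vartheta)\sqrt E$.

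Fix $\vartheta$ small enough. For large $w$, (16) and (17) give

$$\langle\nabla\ell,z-x\rangle\ge5\nu^2+4G-C|\eta|\Gamma\ge3E.$$

Moreover, $|\partial_y\ell_2|\lesssim\Gamma$. Since $|rs_j|\le1$,

$$\|\nabla_\xi\ell_2\|^2=r^6\sum_j\big(\partial_sW(s_j,y)\big)^2\lesssim G+\eta^2.$$

Thus $\|\nabla\ell\|^2\lesssim E$. With (20), this proves RC with condition number $O(w^4)$. We choose $w$ of order $\kappa^{1/4}$ so that RC holds with the given $\kappa$.

*Step 4: Counting queries.* Let $k_1<k_2<\cdots$ list the first $w$ indices and the last index of each segment. Since $\partial_sW(0,y)=0$, this sequence satisfies the hypothesis of Lemma 3, and $k_i\le2i$. For $N=\lfloor T/4\rfloor$, we obtain

$$d(\hat z)^2\ge\|\xi^*\|^2/2\ge\vartheta/2.$$

Here $N$ is of order $w^3$, hence of order $\kappa^{3/4}$. Taking the harder of this instance and the one from Step 1 proves the theorem. ∎

*Remark 2:* For real signals, Theorems 1 and 2 match in their dependence on $\kappa$ for every fixed $\epsilon\le\epsilon_0$. They match up to absolute constants when $\log(1/\epsilon)\ge\kappa^{1/3}$. Between these regimes, they differ by a factor of at most $O(\kappa^{1/12})$.

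### B. Lower bound for the amplitude loss

*Theorem 3:* The statement of Theorem 2 holds for the real amplitude loss (2), with the number of queries replaced by $c\,\kappa\log(1/\epsilon)$.

*Proof:* Take $\rho<1$, $T=2N$ and $\|\xi^*\|=0.01$. Now let $s_j=\xi_j/\xi_j^*$ and $s_0=y$. For a small $\tau>0$, define

$$\begin{aligned}H(s,y)={}&\tfrac12\big(|s-\tau y|-(1-\tau)\big)^2\\&+\tfrac{2-3\tau}8\big(|s+2y|-3\big)^2+\tfrac{2-5\tau}8\big(|s-2y|-1\big)^2,\end{aligned}$$

and

$$\ell=\tfrac12(|y|-1)^2+\tfrac12\|\zeta\|^2+\sum_{j=1}^T(\xi_j^*)^2\Big[\tfrac12(s_j-s_{j-1})^2+H(s_j,y)\Big].$$

This is an amplitude loss for $x$. Its purely quadratic terms come from measurements equal to zero. Direct substitution shows that $\partial_sH(0,y)=0$ for all $y$. Lemma 3 therefore applies with $k_i=i$.

We first verify RC where $\ell$ is differentiable. Since $|\eta|<0.11$, the derivatives of $H$ are as follows, up to errors $O(\tau(|s-1|+|\eta|))$.

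| Region | $\partial_sH$ | $\partial_yH$ |
|---|---|---|
| I: $\tau y<s<2y$ | $2(s-1)$ | $4\eta$ |
| II: $-2y<s<\tau y$ | $2s$ | $4\eta$ |
| III: $s=2y+t$, $t>0$ | $2s-3$ | $2+4\eta$ |
| IV: $s=-2y-t$, $t>0$ | $2s+3$ | $6+4\eta$ |

The error bound holds in region I because the exact and tabulated derivatives are affine and vanish at $(1,1)$. It holds elsewhere because $|s-1|\ge1/2$.

With the tabulated values, $(s-1)\partial_sH+\eta\,\partial_yH$ equals

$$\begin{aligned}\text{I:}\quad&2(s-1)^2+4\eta^2,\\ \text{II:}\quad&2s^2-2s+4\eta^2\ \ge\ 2s^2-3\tau,\\ \text{III:}\quad&(1+2\eta)(1+6\eta)+(3+8\eta)t+2t^2,\\ \text{IV:}\quad&(3+2\eta)(1+6\eta)+(7+8\eta)t+2t^2.\end{aligned}$$

The last two expressions are at least a constant times $(s-1)^2$.

Let $p_j=|s_j|$ in region II and $p_j=|s_j-1|$ otherwise. Every table entry is $O(p_j+|\eta|)$. With

$$E=\eta^2+\|\zeta\|^2+\sum_j(\xi_j^*)^2\big[(s_j-s_{j-1})^2+p_j^2\big],$$

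summation gives, for an absolute $c_1>0$,

$$\langle\nabla\ell,z-x\rangle\ge c_1E-C\tau\|z-x\|^2,\qquad\|\nabla\ell\|^2\lesssim E+\tau^2\|z-x\|^2.\tag{21}$$

For the second bound, we used Cauchy–Schwarz for the $y$-derivative, and the fact that the linear map $z\mapsto(\xi_j^*(s_j-s_{j-1}))_j$ has norm at most $2$.

We claim that $E\gtrsim(1-\rho)\|z-x\|^2$. Indices outside region II contribute at most $E$ to $\|e\|^2$. If region II occurs, let $j$ be its first index. Either $s_{j-1}\ge3/4$, so that $|s_j-s_{j-1}|\ge1/4$, or $j\ge2$ and $p_{j-1}\ge1/4$. In both cases $E\ge(\xi_j^*)^2/16$. All indices in region II together contribute at most

$$11\sum_{i\ge j}(\xi_i^*)^2\le\frac{11(\xi_j^*)^2}{1-\rho}$$

to $\|e\|^2$. This proves the claim.

Choose $\tau$ to be a small constant times $1-\rho$. Then (21) gives RC with condition number $O(1/(1-\rho))$ at all points of differentiability.

At any other point $z$, the prescribed gradient is the average of the limiting gradients along $z+tv$ and $z-tv$, for generic $v$ and $t\downarrow0$. The gradients allowed by RC form a closed convex set, so RC holds there too. Taking $\rho=1-C/\kappa$ in (15) completes the proof. ∎

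## IV. Conclusions

For the intensity loss, RC controls function values as well as gradients. This makes the Heavy-ball method and Nesterov's method accelerate with a predetermined momentum schedule, for real and complex signals. For real signals and deterministic first-order methods, the optimal exponent of $\kappa$ at small fixed accuracy is $3/4$ for the intensity loss and $1$ for the amplitude loss.

We have not determined whether momentum schedules can attain the bound of Theorem 2 at intermediate accuracies, or whether the lower bounds extend to randomized methods. The absolute constants have not been optimized.
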